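# Four-Vertex Profiles of Tournaments and when Random Blow-ups Are Extremal

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are four tournaments on four vertices, and the 4-profile of a large tournament lists how often each of them occurs. Linial and Morgenstern raised the problem of describing the three-dimensional set of limiting profiles. We solve this problem. The set is a union of pentagons, one for each random blow-up of a transitive tournament, and up to closure it suffices to use blow-ups whose part sizes obey an explicit cubic recurrence. In a self-similar regime we give the boundary in closed form. The main step is a comparison theorem. From the Borda scores of a tournament alone, we construct a blow-up with the same density of cyclic triangles, no more 4-cycles, and no more 4-sets without a winner. Its proof minimizes a convex function over all comparison matrices with given scores, by means of an explicit dual certificate.

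## 1 Introduction

A tournament records the outcome of one comparison between every pair of items. Its departure from a linear order can be measured by counting small subtournaments. On three vertices there is only one statistic, the density of cyclic triangles. On four vertices there are four types:

- the transitive tournament;
- the strongly connected tournament, which contains a directed 4-cycle;
- a vertex that beats a cyclic triangle;
- a vertex that loses to a cyclic triangle.

We denote their frequencies by $x=(x_T,x_C,x_+,x_-)$. Let $\mathcal P$ be the set of limits of these vectors along sequences of tournaments of growing order. Linial and Morgenstern [LM15, LM16] raised the problem of describing $\mathcal P$.

Two of the three free coordinates of a profile are moments of the scores, where the score of an item is the probability that it beats a random item. Once the scores are fixed, the third coordinate is a convex function of the comparison matrix. This suggests an idea from the work of Heckel, Shah, Ramchandran and Wainwright [HSRW16] on active ranking. Building on Joe [Joe88], they replace an arbitrary comparison matrix by a parametric one with the same scores. They recognize it through the optimality conditions of a convex program over all matrices with those scores. In our setting, the role of the parametric matrix is played by an isometric copy of a blow-up, whose entries are piecewise bilinear functions of the two scores.

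This paper has two main results. The first is a description of all of $\mathcal P$. The second, on which the first rests, is a comparison between an arbitrary tournament and a single blow-up that controls all three coordinates at once.

**Related work:** Linial and Morgenstern [LM15, LM16] proved several inequalities for $\mathcal P$. For a given triangle density, they found the maximum of $x_C$, showed that its feasible values form an interval, and conjectured the minimum. Chan, Grzesik, Král' and Noel [CGKN20] proved that conjecture when at least a $1/36$ fraction of the triples are cyclic. We borrow their trace identities, and their observation that two adjacent parts of a blow-up can be deformed without changing cycle densities. Burke, Lidický, Pfender and Phillips [BLPP21] found the maximum of $x_+$ by a flag algebra computation. Their iterated construction is one of the geometric blow-ups of Section 3.3. Král', Lamaison, Prorok and Shu [KLPS23] determined the dimension of the profile region for every number of vertices. These works concern projections of $\mathcal P$, extreme values on it, or its dimension, and they do not determine the set itself.

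**Organization:** Section 2 sets up notation. Section 3 describes $\mathcal P$, and Section 4 states the comparison theorem. All proofs are in Section 5, and Section 6 closes with a discussion.

## 2 Problem formulation and background

### 2.1 Comparison models, scores, and profiles

A *model* is a finite probability space of items with a kernel $M(i,j)\in[0,1]$ such that $M(i,j)+M(j,i)=1$. Its profile is obtained by drawing four independent items and orienting the six pairs independently according to $M$.

An $n$-vertex tournament, with uniform weights and diagonal $1/2$, is a model whose profile is within $O(1/n)$ of the tournament's own. Conversely, the profiles of large samples from a model converge to the profile of the model. Hence $\mathcal P$ is the closure of the set of profiles of models. Reversing all comparisons shows that $\mathcal P$ is symmetric in $x_+$ and $x_-$.

Kernels act by $(Kf)(i)=\mathbb E_j K(i,j)f(j)$, and their products and traces are those of operators. The *score* is $\tau=M\mathbf 1$, and $B=M-\frac12$ is the skew-symmetric part of $M$. For $x$ in the probability simplex, put
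$$a(x)=2x_C+x_++x_-,\qquad p(x)=x_C+\min\{x_+,x_-\}.$$
Thus $a(x)$ is the expected number of cyclic triangles among four items. The profile of a model satisfies
$$a(x)=8\operatorname{tr}M^3=1-12\operatorname{Var}\tau,\tag{1a}$$
$$x_C=6\operatorname{tr}M^4=6\left(\tfrac1{16}-\operatorname{Var}\tau+\operatorname{tr}B^4\right),\tag{1b}$$
$$x_C+x_-=1-4\,\mathbb E\tau^3.\tag{1c}$$
The first equalities in (1a) and (1b) count cycles, since the strong tournament on four vertices has two cyclic triangles and one 4-cycle. The second equalities follow by expanding $M=\frac12+B$, using $B\mathbf 1=\tau-\frac12$ and the skew-symmetry of odd powers of $B$. Both sides of (1c) equal the probability that none of the four items beats the other three. The three quantities in (1) determine the profile.

### 2.2 Random blow-ups

Let $z=(z_1,z_2,\dots)$ be a finite or infinite nonnegative sequence with $\sum_i z_i\le1$. Write $u_i=z_1+\dots+z_i$ and $m_i=u_i-z_i/2$, and define
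$$A(z)=\sum_i z_i^3,\qquad C(z)=\frac38\sum_i z_i^4,\qquad P(z)=\sum_i z_i^3m_i=\frac12\sum_i z_i^4+\sum_{j<i}z_jz_i^3.\tag{2}$$

If $z$ is finite with sum one, its *random blow-up* is the model with weights $z_i$ and skew part $B_0(i,j)=\frac12\operatorname{sign}(i-j)$. Its scores are the $m_i$, and its kernel is triangular with eigenvalues $z_i/2$. Since $u_i^4-u_{i-1}^4=4z_im_i^3+z_i^3m_i$, the three quantities in (1) equal $A(z)$, $C(z)$ and $P(z)$.

Let $\mathcal Z$ be the set of nonincreasing nonnegative sequences with sum at most one. It is compact under coordinatewise convergence. The functions $A,C,P$ are continuous on it, because $z_i\le 1/i$. Finite sequences with sum one are dense in it, as one sees by truncating and appending many tiny parts.

Swapping adjacent entries $0<z_i<z_{i+1}$ strictly decreases $P$. Reversing a finite sequence with sum one replaces $P$ by $A-P$. It follows that $C\le P\le A/2$ on $\mathcal Z$.

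## 3 The set of feasible profiles

### 3.1 Pentagons and a recurrence

For numbers $0\le C\le P\le A/2\le 1/2$, define the following subset of the simplex:
$$\Pi(A,C,P)=\{x:\ a(x)=A,\ \ x_C\ge C,\ \ p(x)\ge P\}.$$
In the coordinates $(x_+,x_-)$, this is the possibly degenerate pentagon with vertices $(0,0)$, $(A-2P,0)$, $(A-P-C,\,P-C)$ and their mirror images. In particular it varies continuously with $(A,C,P)$. For $z\in\mathcal Z$ we write $\Pi(z)=\Pi(A(z),C(z),P(z))$.

Given $\kappa>0$ and $\omega\ge0$, set $y_1=1$ and let $y_{j+1}$ be the largest real root of
$$\kappa X^3-\Big(\kappa+\omega+3\sum_{i\le j}y_i\Big)X^2+\omega+\sum_{i\le j}y_i^3.\tag{3}$$
This cubic takes the value $-2y_j^3$ at $y_j$, so $y_{j+1}>y_j$. Let $\mathcal Z^*\subset\mathcal Z$ consist of the sequences
$$z=\frac{\mu\,(y_N,\dots,y_1)}{y_1+\dots+y_N},\qquad\text{where } N\ge1,\quad 0<\mu\le1,\quad \omega(1-\mu)=0.$$
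For each $N$, these sequences have two free real parameters.

### 3.2 Description of the feasible set

**Theorem 1.**

**(a)** A vector is a limit of 4-profiles of tournaments if and only if it lies in $\Pi(z)$ for some $z\in\mathcal Z$. That is,
$$\mathcal P=\bigcup_{z\in\mathcal Z}\Pi(z).$$

**(b)** The set $\mathcal P$ is the closure of $\bigcup_{z\in\mathcal Z^*}\Pi(z)$.

Part (a) reduces any extremal question about 4-vertex densities to a question about one monotone sequence. Part (b) reduces it further, to two real parameters and the number of parts.

As a simple case, consider $a(x)=1$, which corresponds to regular tournaments. It forces $z=(1)$, and $\Pi(z)$ is then the segment $x_+=x_-\in[0,1/8]$. The endpoints are the profiles of the circular tournament and of the random tournament.

### 3.3 A closed form in the self-similar regime

When the constraint $\sum_i z_i\le 1$ does not bind, geometric sequences are optimal. For $q\in[0,1)$, define
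$$\gamma(q)=\frac{(1-q^3)^{4/3}}{1-q^4},\qquad a_q=\frac{(1-q)^3}{1-q^3}.$$
The function $\gamma$ decreases strictly from $1$ to $0$.

**Corollary 1.**

**(a)** Let $x$ lie in the simplex with $x_C>0$, and let $a=a(x)$. Define $q$ by $x_C=\frac38\gamma(q)a^{4/3}$, taking $q=0$ if $x_C\ge\frac38a^{4/3}$. If $x\in\mathcal P$, then
$$x_C+\min\{x_+,x_-\}\ \ge\ \frac{1+q^3}{2(1-q^3)}\,\gamma(q)\,a^{4/3}.\tag{4}$$
If $a\le a_q$, then (4) is also sufficient for $x\in\mathcal P$.

**(b)** Let $q_0=0.1435\ldots$ be the real root of $5q^3+6q^2+6q=1$. Every $x\in\mathcal P$ with $a(x)=a$ satisfies
$$x_+\le a-\tfrac34\,a_{q_0}^{-1/3}a^{4/3}.$$
This bound is attained for every $a\le a_{q_0}=0.6300\ldots$.

Maximizing part (b) over $a$ gives $\max x_+=a_{q_0}/4=0.1575\ldots$. This is the value found in [BLPP21], obtained here without a computer.

## 4 When the scores determine an extremal blow-up

The inclusion of $\mathcal P$ in the union of pentagons comes from the following result.

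**Theorem 2.** Let $x$ be the profile of a model whose probabilities all lie in $(0,1)$. There is a finite positive sequence $z$ with sum one, depending only on the distribution of the scores, such that
$$a(x)=A(z),\qquad x_C\ge C(z),\qquad x_C+x_-\ge P(z).$$

For example, take two items of equal weight, one of which beats the other with probability $0.9$. The construction returns $z=(0.8,0.2)$. The values of $a$ and $x_C$ are unchanged, while $x_C+x_-$ falls from $0.26$ to $0.212$.

For Theorem 1 it is essential that the same $z$ satisfies all three relations. Discarding the third leaves the projection of $\mathcal P$ studied in [LM16, CGKN20]. In that projection the theorem says that random blow-ups minimize $x_C$ at every triangle density, as conjectured in [LM16].

## 5 Proofs

We prove Theorem 2 first, and then deduce Theorem 1 and Corollary 1.

### 5.1 Proof of Theorem 2

Discard items of weight zero. If $\tau$ is constant, then $z=(1)$ works, by (1) and $\operatorname{tr}B^4\ge0$. So assume that $0<\tau_{\min}<\frac12<\tau_{\max}<1$.

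The proof has three steps. We choose $z$ by matching truncated moments of the scores, then compare third moments, and finally build a dual certificate for $\operatorname{tr}B^4$. Write
$$F(t)=\mathbb P[\tau\le t],\qquad g_k(t)=\mathbb E(t-\tau)_+^k.$$

**Lemma 1.** There are positive numbers $z_1,\dots,z_r$ with sum one and $r\ge2$, and knots $t_j=u_j+d_j$ for $0\le j\le r-1$, with the following properties:

1. $0<d_j\le z_{j+1}/2$ for all $j$, while $t_0=\tau_{\min}$ and $t_{r-1}=m_r\ge\tau_{\max}$;
2. $F(t_j)\ge u_j$ for all $j$;
3. $g_k(t_j)=\sum_i z_i(t_j-m_i)_+^k$ for $k=1,2$ and all $j$.

By property 1, the cells $I_j=[t_{j-1},t_j]$, for $1\le j\le r-1$, satisfy $t_{j-1}\le m_j<t_j$. Their union $I$ contains all the scores and all the $m_i$.

Let $\mathcal S$ be the space of continuous functions on $I$ that are affine on each cell. It has the basis $1,h_1,\dots,h_{r-1}$, where $h_j(s)=(t_j-s)_+$. For $j\le k$ we have $h_jh_k=h_j^2+(t_k-t_j)h_j$. Property 3 therefore gives
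$$\mathbb E\,f(\tau)g(\tau)=\sum_i z_if(m_i)g(m_i)\qquad\text{for all } f,g\in\mathcal S.\tag{5}$$
The identity function lies in $\mathcal S$, so the scores of the model and of the blow-up have the same first two moments. By (1a), $a(x)=A(z)$.

**Lemma 2.** We have $\mathbb E\tau^3\le\sum_i z_im_i^3$.

By (1c), this gives $x_C+x_-\ge P(z)$. By (1b), it remains to show that $\operatorname{tr}B^4\ge\operatorname{tr}B_0^4$.

Let $H_0$ be $\mathbb R^r$ with the inner product $\langle f,g\rangle=\sum_i z_if(i)g(i)$. Evaluation at $m_1,\dots,m_r$ is an isomorphism from $\mathcal S$ to $H_0$, because $h_j(m_j)>0$ and $h_j(m_i)=0$ for $i>j$. By (5), the map
$$U:\ (f(m_i))_{i\le r}\mapsto f(\tau),\qquad f\in\mathcal S,$$
is an isometry from $H_0$ into the $L^2$ space of the model.

Let $R:I\to H_0$ be the unique function with coordinates in $\mathcal S$ such that $R(m_i)=B_0(i,\cdot)$ for all $i$. Define the skew-symmetric function
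$$Y(s,s')=\langle R(s),B_0R(s')\rangle.$$
Then $Y\in\mathcal S\otimes\mathcal S$ and $Y(m_i,m_j)=-B_0^3(i,j)$. Hence $Y(\tau_i,\tau_j)$ is the kernel of $-UB_0^3U^*$.

The next lemma supplies the dual variables. The function $\nu$ is the multiplier for the score constraints, and $K$ is the multiplier for the constraints $|B|\le\frac12$.

**Lemma 3.** There is $\nu\in\mathcal S$ such that
$$K(s,s')=\nu(s)-\nu(s')-Y(s,s')$$
vanishes on each square $I_j\times I_j$ and is nonnegative whenever $s\ge s'$.

The function $K$ is skew-symmetric and has a constant sign on each product of two cells. So $|K|$ is continuous and affine in each variable on each such product, which means that $|K|\in\mathcal S\otimes\mathcal S$. For independent items $i,j$ of the model, we obtain
$$\begin{aligned}
\mathbb E\big[Y(\tau_i,\tau_j)B(i,j)\big]
&\overset{(i)}{\ge}2\,\mathbb E\big[\nu(\tau)(\tau-\tfrac12)\big]-\tfrac12\mathbb E|K(\tau_i,\tau_j)|\\
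&\overset{(ii)}{=}2\sum_k z_k\nu(m_k)(m_k-\tfrac12)-\tfrac12\sum_{k,l}z_kz_l|K(m_k,m_l)|\\
&\overset{(iii)}{=}\sum_{k,l}z_kz_lY(m_k,m_l)B_0(k,l)\ =\ \operatorname{tr}B_0^4.
\end{aligned}$$
Step (i) uses $B\mathbf 1=\tau-\frac12$ and $|B|\le\frac12$. Step (ii) uses (5), applied in each variable separately for the second term. Step (iii) holds because $K(m_k,m_l)B_0(k,l)=\frac12|K(m_k,m_l)|$.

By Hölder's inequality for Schatten norms, the left-hand side is at most
$$\|UB_0^3U^*\|_{4/3}\,\|B\|_4=\|B_0\|_4^3\,\|B\|_4.$$
A skew-symmetric operator satisfies $\operatorname{tr}B^4=\|B\|_4^4$. Hence $\operatorname{tr}B^4\ge\operatorname{tr}B_0^4$, which proves the theorem once the three lemmas are established. ∎

#### 5.1.1 Proof of Lemma 1

Let $e(t)=\mathbb E[M(i,j)\mathbf 1\{\tau_i\le t<\tau_j\}]$. It is positive on $[\tau_{\min},\tau_{\max})$ and zero elsewhere. The counting argument behind Landau's inequalities [Lan53] gives $\mathbb E[\tau\mathbf 1\{\tau\le t\}]=F(t)^2/2+e(t)$. Consequently
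$$d(t)^2:=t^2-2g_1(t)=(t-F(t))^2+2e(t).\tag{6}$$

Take $d\ge0$ and work on $[\tau_{\min},1]$. The function $d$ is continuous, and positive except at $1$. It satisfies $d(\tau_{\min})=\tau_{\min}$, and $d(t)=1-t$ for $t\ge\tau_{\max}$. Away from finitely many points, $d'=(t-F)/d$. By (6), $|d'|<1$ below $\tau_{\max}$.

Thus $u(t)=t-d(t)$ is an increasing homeomorphism onto $[0,1]$, and $u(t)\le F(t)$ by (6). Set $D=d\circ u^{-1}$ and $v^*=u(\tau_{\max})\in(0,1)$. At $v=u(t)$ we have $D(v)+v/2=(t+d(t))/2$. Therefore
$$D(v)+v/2\ \text{ is strictly increasing on }[0,v^*]\text{ and equals }\tfrac12\text{ on }[v^*,1].\tag{7}$$
We also have
$$g_2(t)=\frac{t^3-d(t)^3}{3}-\int_0^{u(t)}D(v)^2\,dv,\tag{8}$$
since both sides vanish at $\tau_{\min}$ and have derivative $t^2-d^2=2g_1$.

Start from $u_0=0$. Given $u_{j-1}<v^*$, consider the equation
$$\int_{u_{j-1}}^{u_{j-1}+z}D(v)^2\,dv=\frac{z^3}{12}.\tag{9}$$
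For small $z>0$ the left side is larger, because $D(u_{j-1})>0$. At $z=1-u_{j-1}$ it is smaller, because (7) gives $D(v)\le(1-v)/2$, strictly for $v<v^*$. Let $z_j\in(0,1-u_{j-1})$ be the smallest positive solution, and put $u_j=u_{j-1}+z_j$.

We claim that $D(u_{j-1})\le z_j/2$. Otherwise (7) would give $D(v)>(u_j-v)/2$ on $[u_{j-1},u_j]$, and the left side of (9) would exceed $z_j^3/12$.

Since $D$ is bounded away from zero on $[0,v^*]$, the claim bounds the $z_j$ from below. So the process reaches a first index with $u_{r-1}\in[v^*,1)$. Put $z_r=1-u_{r-1}$, $t_j=u^{-1}(u_j)$ and $d_j=D(u_j)$. By (7), $d_{r-1}=z_r/2$. Properties 1 and 2 follow.

For property 3, only the indices $i\le j$ contribute to the sums. They give
$$\sum_{i\le j}z_i(t_j-m_i)=\int_0^{u_j}(t_j-v)\,dv=\frac{t_j^2-d_j^2}{2}=g_1(t_j),$$
$$\sum_{i\le j}z_i(t_j-m_i)^2=\frac{t_j^3-d_j^3}{3}-\sum_{i\le j}\frac{z_i^3}{12}=g_2(t_j).$$
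The first line ends with (6), and the second with (8) and (9). ∎

#### 5.1.2 Proof of Lemma 2

Let $\Delta(t)=g_2(t)-\sum_i z_i(t-m_i)_+^2$. This function is continuously differentiable, and $\Delta=\Delta'=0$ at every knot. It vanishes below $t_0$. It also vanishes above $t_{r-1}$, since the first two moments agree. We show that $\Delta\ge0$ on each cell $I_j$.

On $(t_{j-1},m_j)$ we have $\Delta''=2(F-u_{j-1})\ge0$ almost everywhere, by property 2. So $\Delta\ge0$ on $[t_{j-1},m_j]$.

On $(m_j,t_j)$ we have $\Delta''=2(F-u_j)$, which is nondecreasing. Hence $\Delta'$ is convex on $[m_j,t_j]$, and the set where $\Delta'\le0$ is an interval ending at $t_j$. So $\Delta$ first increases from $\Delta(m_j)\ge0$ and then decreases to $\Delta(t_j)=0$, and it is nonnegative throughout.

It follows that
$$\mathbb E(1-\tau)^3-\sum_i z_i(1-m_i)^3=3\int_0^1\Delta(t)\,dt\ge0.$$
Since the first two moments agree, this is the claim. ∎

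#### 5.1.3 Proof of Lemma 3

Let $\varphi_k\in H_0$ be the derivative of $R$ on $I_k$, and put $\ell_k(s)=\langle\varphi_k,B_0R(s)\rangle$. This function lies in $\mathcal S$. It is constant on $I_k$, because $\langle\varphi_k,B_0\varphi_k\rangle=0$.

Choose $\nu\in\mathcal S$ with slope $\ell_k(m_k)$ on each $I_k$. For $s$ in the interior of $I_k$,
$$\partial_sK(s,s')=\ell_k(m_k)-\ell_k(s').$$
This vanishes if $s'\in I_k$. Since $K(s',s')=0$, it suffices to prove, for each $k\ge2$, that
$$w(s):=2\big(\ell_k(m_k)-\ell_k(s)\big)\ge0\qquad\text{for } s\le t_{k-1}.\tag{10}$$

**The vectors $\varphi_k$.** Let $\mathbf e_i$ be the indicator of the index $i$. Put $\alpha_j=t_j-m_j=z_j/2+d_j$ and $\beta_j=m_{j+1}-t_j$. Computing $R(m_{j+1})-R(m_j)$ in two ways gives
$$\alpha_j\varphi_j+\beta_j\varphi_{j+1}=\tfrac12(\mathbf e_j+\mathbf e_{j+1}).$$
For $j=r-1$ the second term is absent, as $\beta_{r-1}=0$. Since $\alpha_j+\beta_j=(z_j+z_{j+1})/2$, downward induction shows that
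$$\varphi_k\text{ is supported on }\{k,\dots,r\},\qquad\langle\varphi_k,\mathbf 1\rangle=1,\qquad\varphi_k(k)=\frac1{2\alpha_k}.$$

**The values of $w$ at the $m_j$.** We have $(B_0\mathbf e_i)(l)=\frac12z_i\operatorname{sign}(l-i)$. Hence $2\langle\varphi_k,B_0\mathbf e_i\rangle$ equals $z_i$ for $i<k$. For $i=k$ it equals $z_k(1-z_k/(2\alpha_k))=z_kd_k/\alpha_k$. For $j<k$,
$$R(m_k)-R(m_j)=\tfrac12\mathbf e_j+\mathbf e_{j+1}+\dots+\mathbf e_{k-1}+\tfrac12\mathbf e_k.$$
Therefore
$$w(m_j)=c-m_j\quad\text{for } j<k,\qquad\text{where } c=u_{k-1}+\frac{z_kd_k}{2\alpha_k}\ge u_{k-1}.\tag{11}$$

**The values of $w$ at the knots.** We know that $w(t_{k-1})=0$ and $w(m_{k-1})>0$. As $w$ is affine on $I_{k-1}$, also $w(t_{k-2})>0$.

By (11), the function $\varepsilon(s)=w(s)-(c-s)$ vanishes at $m_j\in I_j$ for each $j<k$. It is affine on $I_j$, so
$$\varepsilon(t_{j-1})=-\rho_j\,\varepsilon(t_j),\qquad\text{where }\rho_j=\frac{z_j/2-d_{j-1}}{z_j/2+d_j}\in[0,1].$$
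For $2\le j\le k-1$, apply this twice and write $\rho=\rho_{j-1}\rho_j$. The result is
$$w(t_{j-2})=\rho\,w(t_j)+\rho\,(t_j-t_{j-2})+(1-\rho)(c-t_{j-2}).$$
The last two terms are nonnegative, because $t_{j-2}\le m_{j-1}\le c$. Descending in steps of two from $t_{k-1}$ and from $t_{k-2}$, we find that $w\ge0$ at all of $t_0,\dots,t_{k-1}$. This proves (10). ∎

### 5.2 Proof of Theorem 1(a)

**Necessity.** Let $x\in\mathcal P$. By symmetry we may assume $x_-\le x_+$. Moving all probabilities slightly towards $1/2$, we can write $x$ as a limit of profiles of models to which Theorem 2 applies.

Sort each resulting sequence into nonincreasing order. This preserves $A$ and $C$ and does not increase $P$. A subsequence converges to some $z\in\mathcal Z$, and $x\in\Pi(z)$ by continuity.

**Sufficiency.** We use two further lemmas.

**Lemma 4.** If $x',x''\in\mathcal P$ have the same values of $a$ and of $x_C+x_-$, then the segment between them lies in $\mathcal P$.

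**Lemma 5.** Let $G(z)=\sum_{j<i}z_jz_i^3$ and
$$\theta(q)=\frac{3+3q+3q^2-q^3}{4(1-q^3)}.$$
For all $z\in\mathcal Z$ and $q\in[0,1)$,
$$\theta(q)\sum_i z_i^4+G(z)\ \ge\ \tfrac34\,a_q^{-1/3}A(z)^{4/3}.$$
Equality holds for geometric sequences with ratio $q$.

The set $\mathcal P$ is closed and the pentagons vary continuously. So it suffices to show that $\Pi(z)\subset\mathcal P$ for finite positive $z\in\mathcal Z$ with sum one. Write $A,C,P$ for the values of (2) at $z$.

Let $x\in\Pi(z)$, where by symmetry $x_-\le x_+$, and set $p=x_C+x_-$. Then $P\le p\le A/2$ and $C\le x_C\le p$. By Lemma 4, it is enough to realize the two profiles for which $(a,\,x_C,\,x_C+x_-)$ equals $(A,C,p)$ and $(A,p,p)$.

*The profile $(A,C,p)$.* Consider two adjacent parts of a blow-up, with weights $\alpha$ and $\beta$. Give them the weights $s$ and $\alpha+\beta-s$ instead, and let the upper one beat the lower one with probability
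$$\frac12+\frac12\sqrt{\frac{\alpha\beta}{s(\alpha+\beta-s)}}.$$
As $s$ moves from $\alpha$ to $\beta$, this probability stays at most one, and the two parts exchange their sizes.

The operator $M$ remains block triangular. Its modified $2\times2$ block has trace $(\alpha+\beta)/2$ and determinant $\alpha\beta/4$ throughout. So the spectrum is constant, and hence so are $a$ and $x_C$.

A succession of such exchanges reverses $z$. Along the way, $x_C+x_-$ moves continuously from $P$ to $A-P$, so it takes the value $p$.

*The profile $(A,p,p)$.* We use the circular tournaments of [LM16]. Spread the items evenly along an arc of a circle, with no two antipodal, and let each beat the half circle behind it. Every in-neighborhood and every out-neighborhood is transitive, so $x_+=x_-=0$. As the arc grows from a half circle to the full circle, the limiting value of $a$ moves continuously from $0$ to $1$.

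Lemma 5 with $q=0$ gives
$$P\ge\tfrac23\Big(\tfrac34\sum_i z_i^4+G(z)\Big)\ge\tfrac12A^{4/3}.$$
Hence $\lambda=2p/A$ lies in $[A^{1/3},1]$. On a fraction $\lambda$ of the items, place a circular tournament with $a=A/\lambda^3$. Order the other items transitively above it. In the limit, $a=A$, $x_-=0$ and $x_C=\lambda^4\cdot A/(2\lambda^3)=p$, as required. ∎

#### 5.2.1 Proof of Lemma 4

We join two models by a path along which every item keeps its score. The doubly stochastic representation of scores used here is also the basis of the construction of Aldous and Kolesnik [AK22].

Approximate $x'$ and $x''$ by models $M'$ and $M''$ with uniform weights. Duplicating items, we may assume that both have $n$ items. In this proof, matrix products are the ordinary ones. Let $T_{ij}=\frac12+\frac12\operatorname{sign}(i-j)$ and $\bar\tau=T\mathbf 1/n$.

In either model, any $k$ scores sum to at least $k^2/(2n)$, with equality for $k=n$. So both score vectors are majorized by $\bar\tau$. By the theorem of Hardy, Littlewood and Pólya [HLP52], there are doubly stochastic matrices $Q',Q''$ with $\tau'=Q'\bar\tau$ and $\tau''=Q''\bar\tau$.

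The matrix $L=Q'T(Q'')^{\top}$ has entries in $[0,1]$, row averages $\tau'$, and column averages $\mathbf 1-\tau''$. Form the disjoint union of the two models, with total weights $1-s$ and $s$. Let item $i$ of the first beat item $j$ of the second with probability $L_{ij}$.

Every item retains its score. By (1a) and (1c), both $a$ and $x_C+x_-$ are affine in $s$. Meanwhile $x_C$ is continuous in $s$, so it takes every value between its two endpoint values. Letting the approximation error tend to zero proves the lemma. ∎

#### 5.2.2 Proof of Lemma 5

A geometric sequence with ratio $s\in[0,1)$ has
$$\sum_i z_i^4=\gamma(s)A^{4/3},\qquad G=\chi(s)A^{4/3},\qquad\text{where }\chi(s)=\frac{s^3\gamma(s)}{1-s^3}.\tag{12}$$
For $0<s<1$, differentiation gives
$$\frac{\gamma'}{\gamma}=-\frac{4s^2(1-s)}{(1-s^3)(1-s^4)},\qquad\frac{\chi'}{\chi}=\frac{3-4s^3+s^4}{s(1-s^3)(1-s^4)}.$$
Hence $\chi'(s)=-\theta(s)\gamma'(s)$.

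Fix $q$ and put $v(s)=\theta(q)\gamma(s)+\chi(s)$, so that $v'(s)=\gamma'(s)(\theta(q)-\theta(s))$. Since $\gamma'<0$ and $\theta$ is increasing, $v$ is minimized at $q$. Substitution gives $v(q)=\frac34a_q^{-1/3}$, which proves the equality statement.

Let $V(z)$ denote the left side of the claimed inequality. We prove $V(z)\ge v(q)A(z)^{4/3}$ for all finite positive sequences, with no restriction on their sum, by induction on the length. The empty sequence is trivial. Otherwise, scale so that $A(z)=1$, and write $z_1=(1-s^3)^{1/3}$. Then
$$\begin{aligned}
V(z)&=\theta(q)z_1^4+z_1s^3+V(z_2,z_3,\dots)\\
&=(1-s^4)\,v(s)+V(z_2,z_3,\dots)\\
&\ge(1-s^4)\,v(q)+s^4v(q)=v(q).
\end{aligned}$$
Infinite sequences follow by truncation. ∎

### 5.3 Proof of Theorem 1(b)

One inclusion follows from part (a). For the other, it suffices to approximate $\Pi(z^0)$, where $z^0\in\mathcal Z$ is positive and of finite length $n$. After shrinking $z^0$ by a factor close to one, we may assume that $A:=A(z^0)$ is not of the form $1/k^2$ with $k$ an integer.

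Let $\mathcal E$ be the set of $z\in\mathbb R_{\ge0}^n$ with $A(z)=A$ whose positive entries either are all equal, or take two values and sum to one. This set is finite. Indeed, for fixed multiplicities of the two values, $A(z)$ is strictly convex on the segment where the sum is one.

Choose $C'\in[C(z^0),P(z^0)]$ arbitrarily close to $C(z^0)$ and outside the finite set $C(\mathcal E)$. Let $z$ solve
$$\text{minimize }P(z)\quad\text{subject to}\quad z\in\mathbb R_{\ge0}^n,\quad \sum_i z_i\le1,\quad A(z)=A,\quad C(z)\le C'.$$
Delete its zero entries, leaving $z_1,\dots,z_N$. These are nonincreasing, by the swapping observation of Section 2.2. Moreover $\Pi(z)\supset\Pi(A,C',P(z^0))$. It therefore suffices to show that $z\in\mathcal Z^*$. This is clear if $N=1$, so let $N\ge2$.

From (2),
$$\frac{\partial P}{\partial z_i}=-z_i^3+3u_Nz_i^2+\sum_{j>i}(z_j^3-3z_jz_i^2).$$
The Fritz John necessary conditions provide $\eta,\sigma,\omega\ge0$ and $\lambda\in\mathbb R$, not all zero, such that
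$$\eta\,\frac{\partial P}{\partial z_i}+\sigma z_i^3-\lambda z_i^2+\omega=0\quad\text{for all } i\le N,$$
together with $\sigma(C'-C(z))=0$ and $\omega(1-u_N)=0$.

Suppose that $\eta=0$. Then all the $z_i$ are roots of the nonzero polynomial $\sigma X^3-\lambda X^2+\omega$. It has at most two positive roots, and at most one if $\omega=0$. So $z\in\mathcal E$, which forces $C(z)\ne C'$ and $\sigma=0$. Then $\omega>0$, and the $z_i$ are equal with sum one. This gives $A=1/N^2$, a contradiction.

We may thus take $\eta=1$. For suitable real $\kappa$ and $\xi$, the conditions read $f_i(z_i)=0$, where
$$f_i(X)=\kappa X^3-\xi X^2+\omega+\sum_{j>i}(z_j^3-3z_jX^2).$$
For $i<N$ we have $f_i(0)>0$ and $f_i(z_{i+1})=-2z_{i+1}^3<0$. So $f_i$ has a root in $(0,z_{i+1})$, as well as the root $z_i>z_{i+1}$. By Descartes' rule of signs, $\kappa>0$ and $z_i$ is the largest root of $f_i$.

Finally, rescale the sequence so that its last entry is $1$. This leaves $\kappa$ unchanged and multiplies $\xi$ and $\omega$ by positive constants. The equation $f_N(1)=0$ gives $\xi=\kappa+\omega$, and the remaining equations become the recurrence (3). Hence $z\in\mathcal Z^*$, with $\mu=u_N$. ∎

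### 5.4 Proof of Corollary 1

Let $x\in\Pi(z)$ with $z\in\mathcal Z$, so that $A(z)=a$.

For part (a), we have $\sum_i z_i^4\le\gamma(q)a^{4/3}$. For $q>0$ this is the inequality $C(z)\le x_C$, and for $q=0$ it holds for every sequence. Since $\theta(q)>\frac12$, Lemma 5 gives
$$\begin{aligned}
p(x)\ge P(z)&\ge\big(\theta(q)\gamma(q)+\chi(q)\big)a^{4/3}-\big(\theta(q)-\tfrac12\big)\sum_i z_i^4\\
&\ge\big(\tfrac12\gamma(q)+\chi(q)\big)a^{4/3}.
\end{aligned}$$
This is (4). Conversely, the geometric sequence with ratio $q$ and $A=a$ has sum $(a/a_q)^{1/3}$. If $a\le a_q$ it lies in $\mathcal Z$, and by (12) its pentagon contains $x$ whenever (4) holds.

For part (b), we have
$$x_+=a-x_C-(x_C+x_-)\le a-C(z)-P(z)=a-\tfrac78\sum_i z_i^4-G(z),$$
with equality at a vertex of $\Pi(z)$. The equation $\theta(q)=\frac78$ is equivalent to $5q^3+6q^2+6q=1$. Lemma 5 with $q=q_0$ now gives the bound, and the geometric sequence with ratio $q_0$ attains it when $a\le a_{q_0}$. ∎

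## 6 Discussion

We have described the set of limiting 4-profiles of tournaments. Apart from $x_\pm\ge0$, every constraint on it comes from a random blow-up of a transitive tournament, and the relevant blow-up can be computed from the scores.

Outside the regime of Corollary 1, the description is parametric. Theorem 1(b) does not say which number of parts $N$ is optimal at a given boundary point, and it would be interesting to locate the transitions between values of $N$. We have also not classified the tournaments that attain the boundary. Finally, the proof relies on the fact that, for fixed scores, a 4-profile has a single remaining coordinate and that coordinate is convex. Profiles on five or more vertices will require a further idea.

## References

[AK22] D. Aldous and B. Kolesnik. To stay discovered: On tournament mean score sequences and the Bradley–Terry model. *Stochastic Process. Appl.* 150 (2022).

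[BLPP21] D. Burke, B. Lidický, F. Pfender and M. Phillips. Inducibility of 4-vertex tournaments. arXiv:2103.07047.

[CGKN20] T. F. N. Chan, A. Grzesik, D. Král' and J. A. Noel. Cycles of length three and four in tournaments. *J. Combin. Theory Ser. A* 175 (2020), 105276.

[HLP52] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[HSRW16] R. Heckel, N. B. Shah, K. Ramchandran and M. J. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions don't help. arXiv:1606.08842.

[Joe88] H. Joe. Majorization, entropy and paired comparisons. *Ann. Statist.* 16 (1988).

[KLPS23] D. Král', A. Lamaison, M. Prorok and X. Shu. The dimension of the region of feasible tournament profiles. arXiv:2310.19482.

[Lan53] H. G. Landau. On dominance relations and the structure of animal societies: III. The condition for a score structure. *Bull. Math. Biophys.* 15 (1953).

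[LM15] N. Linial and A. Morgenstern. Graphs with few 3-cliques and 3-anticliques are 3-universal. *J. Graph Theory* 78 (2015). arXiv:1306.2020.

[LM16] N. Linial and A. Morgenstern. On the number of 4-cycles in a tournament. *J. Graph Theory* 83 (2016), 266–276.
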